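\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Tp}{T_{\mathrm{pair}}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{A phase transition for tree reconstruction from subtraces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subtrace of a labeled tree consists of the root-to-leaf paths that pass intact through a deletion channel. Brailovskaya and R\'acz~\cite{BR} showed that, for fixed $k$, polynomially many subtraces determine the labels of a complete $k$-ary tree with $n$ nodes if the deletion probability is below $1-1/k$. We show that no algorithm can improve this threshold. The sample complexity is $n^{\Theta(\log\log n)}$ at the threshold and $n^{\Theta(\log n)}$ above it, although polynomially many full traces always suffice. We determine the leading constants in these exponents, exactly for $k=2,3$ and asymptotically for large $k$. They are governed by an extremal fact that we also prove: a polynomial with coefficients in $\{-1,0,1\}$ and degree less than $k$ in each variable can vanish at $(1,\ldots,1)$ to order $k/2$ per variable, but not to order more than $(1+o(1))k/2$ per variable.
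\end{abstract}

\section{Introduction}\label{sec:intro}

In string trace reconstruction~\cite{BKKM}, each bit of an unknown $n$-bit string is deleted independently with probability $q$, and the remaining subsequence is called a \emph{trace}. One asks how many independent traces determine the string. Mean-based algorithms, which use only the average of each coordinate of the trace, require $\exp(\Theta(n^{1/3}))$ traces~\cite{DOS,NP}. General algorithms are now known to be far stronger: Burudgunte, Valiant, and Wang~\cite{BVW} proved a quasipolynomial upper bound. A recent preprint of OpenAI~\cite{OAI} gives a lower bound of $n^{\Omega(\log\log n)}$.

Davies, R\'acz, and Rashtchian~\cite{DRR} extended the problem to trees and gave combinatorial algorithms for complete $k$-ary trees. Brailovskaya and R\'acz~\cite{BR} then found a mean-based algorithm. It first prunes each trace to a \emph{subtrace}, and it needs an upper bound on $q$ that is absent from~\cite{DRR}. In this paper we ask how much information the pruning destroys. In particular, does the restriction on $q$ come from the analysis, from the use of means, or from the subtraces themselves?

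We now describe the problem precisely. Fix $k\ge2$ and $q\in(0,1)$. Let $X$ be the complete ordered $k$-ary tree of depth $d$, with unknown binary labels on its $n=k+\cdots+k^d$ non-root nodes. Delete each non-root node independently with probability $q$.
\begin{itemize}
\item \textbf{Trace.} In the Tree Edit Distance (TED) model of~\cite{DRR}, a deleted node is replaced, in the list of its parent's children, by the list of its own children. The resulting ordered labeled tree is the trace.
\item \textbf{Subtrace.} The subtrace is the union of the root and the paths of length $d$ that start at the root of the trace. Equivalently, it is formed by those root-to-leaf paths of $X$ that contain no deleted node. We observe it as an ordered labeled tree, without the original positions of its nodes.
\end{itemize}
Let $T=T(k,q,d)$ be the least number of independent subtraces from which some algorithm recovers every labeling with probability at least $2/3$. Unless stated otherwise, asymptotics are for $d\to\infty$ with $k$ and $q$ fixed. Put $q_c:=1-1/k$. For fixed $k$, the earlier results read as follows.

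\begin{theorem}[{\cite[Theorem~4]{DRR} and \cite[Theorem~2]{BR}}]\label{thm:old}
For every $q$, the labels can be reconstructed from $n^{O(1)}$ traces. If $q<q_c$, they can be reconstructed from $n^{O(1)}$ subtraces.
\end{theorem}

We know of no earlier lower bound for subtraces beyond the $\Omega((1-q)^{-d})$ samples needed to see a given leaf. Our main result describes $T$ near, at, and above $q_c$. To state it, let $\cL_{k,D}$ be the set of nonzero polynomials in $D$ variables with coefficients in $\{-1,0,1\}$ and degree less than $k$ in each variable. Write $\ord F$ for the order of vanishing of $F$ at $(1,\ldots,1)$, and define
\[
\alpha_k:=\sup_{D\ge1}\ \max_{F\in\cL_{k,D}}\frac{\ord F}{D},
\qquad
\varepsilon_k:=\begin{cases}0,&k=2,3,\\ \sqrt{2k\log k},&k\ge4.\end{cases}
\]

\begin{theorem}\label{thm:main}
Fix $k\ge2$.
\begin{enumerate}
\item[(a)] As $q\uparrow q_c$, both $\liminf_{d}\frac1d\log T$ and $\limsup_{d}\frac1d\log T$ equal $(\alpha_k+o(1))\log\frac1{q_c-q}$.
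\item[(b)] If $q=q_c$, then $\log T=(\alpha_k+o(1))\,d\log d$.
\item[(c)] If $q>q_c$ and $\lambda:=\log\frac{1}{k(1-q)}$, then
\[
\big(\alpha_k-o(1)\big)\frac{\lambda d^2}{2}\le\log T\le\Big(\frac k2+\varepsilon_k+o(1)\Big)\frac{\lambda d^2}{2}.
\]
\end{enumerate}
All three upper bounds are achieved by a mean-based algorithm.
\end{theorem}

Our second result evaluates the constant.

\begin{theorem}\label{thm:order}
For every $k\ge2$ we have $k/2\le\alpha_k\le k/2+\varepsilon_k$. In particular, $\alpha_2=1$, $\alpha_3=3/2$, and $\alpha_k\sim k/2$ as $k\to\infty$.
\end{theorem}

Since $d=\log_kn+O(1)$, the sample complexity is $n^{\Theta(\log\log n)}$ at $q_c$ and $n^{\Theta(\log n)}$ above it. The restriction on $q$ in~\cite{BR} is therefore exactly the condition under which polynomially many subtraces suffice. For ternary trees, for instance, $T=(d!)^{3/2+o(1)}$ at $q=2/3$, and $\log T\sim\frac34\lambda d^2$ for larger $q$. Moreover, in contrast with strings, mean-based algorithms are optimal to leading order in (a) and (b). In (c) they are optimal for $k\le3$, and optimal up to a factor $1+O(\sqrt{\log k/k})$ in the exponent in general.

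Orders of vanishing at $1$ have appeared before in reconstruction problems~\cite{KR,GSZ}. A polynomial in $\cL_{k,D}$ has order $O(\sqrt k)$ if $D=1$~\cite{BEK}. The peak polynomials built for reconstruction from submatrices give $O(k^{2/3})$ if $D=2$~\cite{KLS}, and $D^{3D/2}k^{D/(D+1)}$ if $D$ is fixed and $k$ is large~\cite{ZZ}. Theorem~\ref{thm:order} concerns the opposite regime, where $D$ is unbounded. There, the pigeonhole construction of auxiliary polynomials, as in~\cite{Roth}, reaches about half of the maximal total degree. Theorem~\ref{thm:order} says that, for large $k$, no construction does substantially better.

For binary trees we can be more precise. Let $\Tp$ be the least number of subtraces with which any two given labelings can be told apart, with error probability at most $1/3$ under each. The usual union bound over labelings gives $\Tp\le T\le O(n\Tp)$.

\begin{theorem}\label{thm:binary}
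Let $k=2$.
\begin{enumerate}
\item[(a)] If $q<1/2$, then $\Tp=\gamma^{-d+o(d)}$, where $\gamma:=\min\{1-\tfrac32q,\ 2-4q\}$.
\item[(b)] Let $s_0=1-q$, $s_{h+1}=(1-q)s_h(2-s_h)$, and $\Pi_d:=\prod_{h=0}^{d-1}\big(2(1-q)s_h\big)^{-1}$. If $q>7/16$, then
\[
\Pi_d/9\le\Tp\le T\le Cd^2\,\Pi_d,
\]
where $C$ depends only on $q$. In particular, $T=d!\,2^{-d+o(d)}$ at $q=1/2$.
\end{enumerate}
\end{theorem}

Part (a) gives the exact degree of the polynomial throughout $q<q_c$ and shows that it has a further transition at $q=2/5$. Part (b) determines $T$ up to a factor $O(\log^2n)$ in a range that contains the critical point.

The key idea in the lower bounds is to amplify a pair of labelings whose subtraces are already hard to distinguish. We hang copies of the two labelings below a tree of depth $D$, following the signs of a polynomial $F\in\cL_{k,D}$. To first order, only linear statistics can detect these signs. They can do so only at a node whose ancestors have, in total, at least $\ord F$ siblings in the subtrace. Such siblings are rare when $q$ is near or above $q_c$.

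This construction has several precedents. Sign patterns with a high-order zero were used against mean-based algorithms in~\cite{HMPW}. The string lower bound of~\cite{OAI} also substitutes a nearly indistinguishable pair into signed patterns and expands the likelihood multilinearly. Linearizing a tree recursion at a weak signal is familiar from robust reconstruction~\cite{JM}.

The paper is organized as follows. Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} proves Theorems~\ref{thm:main} and~\ref{thm:order}, and Section~\ref{sec:binary} proves Theorem~\ref{thm:binary}. Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $p:=1-q$ and $[k]:=\{0,\ldots,k-1\}$. Logarithms are natural unless a base is shown.

\textbf{Nodes and addresses.}
A node on level $\ell$ is at distance $\ell$ from the root and has height $d-\ell$. Its \emph{ancestors} are the $\ell$ non-root nodes on the path from the root to it, including the node itself. Its \emph{address} $i\in[k]^\ell$ has one digit for each ancestor, namely the number of siblings to the left of that ancestor. We write $|i|$ for the sum of the digits.

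\textbf{Retained nodes.}
A non-root node is \emph{alive} if some path from it down to a leaf, endpoints included, has no deleted node. Let $s_h$ be the probability that a node of height $h$ is alive. A node is \emph{retained} if it belongs to the subtrace, that is, if it is alive and none of its ancestors is deleted. Deletions in disjoint subtrees are independent, which gives the following fact.
\begin{itemize}
\item[(R)] A node on level $\ell$ is retained with probability $p^{\ell-1}s_{d-\ell}$. Given this event, the siblings of its ancestors are retained independently, a sibling of height $h$ with probability $s_h$.
\end{itemize}
We call the subtrace \emph{nontrivial} if it contains more than the root. This has probability $s_d/p$, whatever the labels.

\textbf{Distances between distributions.}
For distributions $P,Q$ on a finite set, let
\[
H^2(P,Q):=\sum_o\big(\sqrt{P(o)}-\sqrt{Q(o)}\big)^2,\qquad
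\Delta(P,Q):=\sum_o\frac{(P(o)-Q(o))^2}{P(o)+Q(o)},
\]
with $0/0:=0$. Recall that $\TV^2\le H^2\le\Delta\le2\TV$ and that $H^2$ is subadditive on product measures. If a statistic has the same law under $P$ and $Q$, then $H^2$ and $\Delta$ are the averages of their values conditionally on that statistic. A test with error at most $1/3$ requires total variation distance at least $1/3$. So if $P,Q$ are the subtrace laws of two distinct labelings, then
\begin{equation}\label{eq:lecam}
T\ge\Tp\ge\frac1{9H^2(P,Q)}\ge\frac1{9\Delta(P,Q)}.
\end{equation}

\textbf{Orders of vanishing.}
For $F=\sum_{i\in[k]^D}b_iz^i\in\cL_{k,D}$, write
\[
F=\sum_{a\in[k]^D}c_a\prod_{m}(z_m-1)^{a_m},\qquad c_a=\sum_ib_i\prod_m\binom{i_m}{a_m}\in\mathbb Z.
\]
For a vector $\omega$ of positive weights, put $\ord_\omega F:=\min\{\langle\omega,a\rangle:c_a\ne0\}$. When all weights equal $1$, this is $\ord F$. Expanding a polynomial $g$ in products of binomial coefficients shows that
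\begin{equation}\label{eq:moments}
\sum_ib_i\,g(i)=0\quad\text{whenever $g$ has total degree less than $\ord F$.}
\end{equation}

\section{Reconstructing complete \texorpdfstring{$k$}{k}-ary trees from subtraces}\label{sec:main}

We first estimate the probabilities $s_h$. Next we bound $\log T$ from above by a weighted order of vanishing, and we bound that order. We then prove the lower bound and combine the estimates.

\subsection{Estimating the survival probabilities}

As observed in~\cite{BR}, we have $s_0=p$ and $s_{h+1}=p(1-(1-s_h)^k)$. The following are standard facts about branching processes.

\begin{lemma}\label{lem:survival}
The sequence $s_h$ is nonincreasing, and $s_{h+1}\ge p(1+q)s_h$. If $q<q_c$, its limit $s_\infty$ satisfies $\log\frac1{s_\infty}=\log\frac1{q_c-q}+O_k(1)$. If $q=q_c$, then $s_h\sim\frac2{(k-1)h}$. If $q>q_c$, then $\log\frac1{s_h}\sim\lambda h$.
\end{lemma}

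\begin{proof}
The recursion is given by an increasing map and $s_1\le s_0$, so the sequence is nonincreasing. Write $s_{h+1}=s_h\psi(s_h)$, where $\psi(s):=p\sum_{j=0}^{k-1}(1-s)^j$. For $s\le p$ we have $\psi(s)\ge p(2-s)\ge p(1+q)$. Also, $\psi(0)=kp$ and $p\le-\psi'\le k^2$ on $[0,1]$.

If $kp>1$, then $\psi>1$ near $0$, so the limit is positive and solves $\psi(s_\infty)=1$. Thus $\psi(0)-\psi(s_\infty)=k(q_c-q)$, and the bounds on $\psi'$ give the claim. If $kp\le1$, then $\psi<1$ on $(0,1]$, so $s_h\to0$ and $s_{h+1}/s_h\to kp$. This settles the case $q>q_c$. If $kp=1$, then $\psi(s)=1-\frac{k-1}2s+O(s^2)$, and hence $1/s_{h+1}-1/s_h\to(k-1)/2$.
\end{proof}

In particular, $s_h\ge p^{h+1}$. We put $\Sigma_d:=\sum_{h=0}^{d-1}\log(1/s_h)$. In the three cases of the lemma, respectively,
\begin{equation}\label{eq:Sigma}
\Sigma_d\sim d\log(1/s_\infty),\qquad\Sigma_d\sim d\log d,\qquad\Sigma_d\sim\lambda d^2/2.
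\end{equation}

\subsection{Recovering Taylor coefficients from subtraces}

Our algorithm uses the generating function of~\cite[Lemma~2]{BR}. We estimate its Taylor coefficients at $(1,\ldots,1)$ and exploit the small variance of these estimates.

\begin{lemma}\label{lem:upper}
Let $\omega_h:=\log(1/s_h)$ for $0\le h<d$, and let $M_d:=\max_{F\in\cL_{k,d}}\ord_\omega F$. Then
\[
\log T\le M_d+d\log(1/p)+C_kd,
\]
where $C_k$ depends only on $k$. The bound is achieved by a mean-based algorithm.
\end{lemma}

\begin{proof}
Fix a level $\ell$, and index the digits of an address by the heights $h=d-\ell,\ldots,d-1$. Let $X_i$ be the label at address $i$. For a node $u$ on level $\ell$ of the subtrace, let $t_h(u)$ be the number of left siblings, in the subtrace, of its ancestor of height $h$. For $a\in[k]^\ell$, define
\[
S_a:=\sum_u\mathrm{label}(u)\prod_h\binom{t_h(u)}{a_h},\qquad
c_a(X):=\sum_iX_i\prod_h\binom{i_h}{a_h}.
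\]
The vector $t(u)$ is the address of $u$ when the subtrace is padded on the right with zeros, as in~\cite{BR}. Thus $S_a$ is a fixed linear function of the padded labels, and its sample average is determined by their sample means.

By (R), given that node $i$ is retained, its counts $t_h$ are independent with laws $\mathrm{Bin}(i_h,s_h)$. Hence
\[
\E S_a=\pi_a\,c_a(X),\qquad\text{where }\pi_a:=p^{\ell-1}s_{d-\ell}\prod_hs_h^{a_h}\ge p^de^{-\langle\omega,a\rangle}.
\]
Both $S_a$ and $c_a(X)$ are nonnegative integers bounded by
\[
\sum_{t\in[k]^\ell}\prod_h\binom{t_h}{a_h}=\prod_h\binom k{a_h+1}\le2^{kd}.
\]
Therefore $\Var(S_a/\pi_a)\le2^{kd}\,\E S_a/\pi_a^2\le4^{kd}/\pi_a$.

Take $\lceil12n^24^{kd}p^{-d}e^{M_d}\rceil$ subtraces. For each pair $(\ell,a)$ with $\langle\omega,a\rangle\le M_d$, round the sample average of $S_a/\pi_a$ to the nearest integer. There are at most $n$ such pairs. By Chebyshev's inequality, all of the corresponding integers $c_a(X)$ are recovered with probability at least $1-1/(3n)$.

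These integers determine $X$. Indeed, if $X$ and $X'$ differ on level $\ell$, then $\sum_i(X_i-X_i')z^i$ belongs to $\cL_{k,d}$ when viewed as a polynomial in $z_0,\ldots,z_{d-1}$. By the definition of $M_d$, we have $c_a(X)\ne c_a(X')$ for some $a$ with $\langle\omega,a\rangle\le M_d$.
\end{proof}

\subsection{Bounding the order of vanishing}

In this subsection $\omega=(\omega_1,\ldots,\omega_D)$ is an arbitrary vector of positive weights. We begin with small $k$, where the integrality of the Taylor coefficients gives a sharp bound.

\begin{lemma}\label{lem:smallk}
If $k\in\{2,3\}$ and $F\in\cL_{k,D}$, then $\ord_\omega F\le\frac k2\sum_m\omega_m$.
\end{lemma}

\begin{proof}
For $k=2$ this holds because every $a_m\le1$. Let $k=3$, and order the variables so that $\omega_1\ge\cdots\ge\omega_D$. Let $a$ be the lexicographically smallest exponent with $c_a\ne0$.

We first show that $|a|\le3D/2$. Put $g_0(i):=1$, $g_1(i):=i-1$, and $g_2(i):=i(i-2)/2$. Each $g_t(i)$ differs from $\binom it$ by a polynomial of lower degree. Since $c_e=0$ whenever $e\le a$ coordinatewise and $e\ne a$, we have
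\[
c_a=\sum_ib_i\prod_mg_{a_m}(i_m).
\]
The sums $\sum_{i=0}^2|g_t(i)|$ equal $3$, $2$, and $1/2$ for $t=0,1,2$. If $n_t$ coordinates of $a$ equal $t$, it follows that $1\le|c_a|\le3^{n_0}2^{n_1-n_2}$. Hence $n_2\le n_1+2n_0$, and
\[
|a|=n_1+2n_2\le n_1+\tfrac32n_2+\tfrac12(n_1+2n_0)\le\tfrac32D.
\]

Now fix $j\le D$, and write $F=\sum_{e\in[3]^j}C_e(z_{j+1},\ldots,z_D)\prod_{m\le j}(z_m-1)^{e_m}$. The lexicographically smallest $e$ with $C_e\ne0$ is $a':=(a_1,\ldots,a_j)$. Choose a monomial in $z_{j+1},\ldots,z_D$ that appears in $C_{a'}$. Its coefficient in $F$ is a member of $\cL_{3,j}$ whose lexicographically smallest Taylor exponent is $a'$. The previous paragraph therefore gives $a_1+\cdots+a_j\le3j/2$. With $\omega_{D+1}:=0$, summation by parts yields
\[
\langle\omega,a\rangle=\sum_{j=1}^D(\omega_j-\omega_{j+1})(a_1+\cdots+a_j)\le\frac32\sum_m\omega_m.\qedhere
\]
\end{proof}

For general $k$ we compare two estimates of $|F|$ on a suitable torus. A high-order zero forces $\log|F|$ to be small on average, while an extreme monomial of $F$ prevents this.

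\begin{lemma}\label{lem:largek}
For every $k\ge2$ and $F\in\cL_{k,D}$,
\[
\ord_\omega F\le\frac{k-1}2\sum_m\omega_m+\Big((k-1)D\log k\,\sum_m\omega_m^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $r:=k-1$ and $\nu:=\ord_\omega F$. Homogenize $F$ in each variable:
\[
G(x,y):=\sum_ib_i\prod_mx_m^{i_m}y_m^{r-i_m}=\sum_ac_a\prod_m(x_m-y_m)^{a_m}y_m^{r-a_m}.
\]
In the variables $\xi_m:=(x_m-y_m)/\sqrt2$ and $\eta_m:=(x_m+y_m)/\sqrt2$, write $G=\sum_ef_e\prod_m\xi_m^{e_m}\eta_m^{r-e_m}$. By the second expression for $G$, we have $f_e=0$ unless $\langle\omega,e\rangle\ge\nu$.

The Bombieri--Weyl norm $\big(\sum_i|u_i|^2/\binom ri\big)^{1/2}$ of a binary form $\sum_iu_ix^iy^{r-i}$ is invariant under unitary changes of the two variables~\cite[Chapter~12]{BCSS}. Applying this to each pair $(x_m,y_m)$ gives
\[
\|G\|^2:=\sum_i\frac{b_i^2}{\prod_m\binom r{i_m}}=\sum_e\frac{|f_e|^2}{\prod_m\binom r{e_m}}.
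\]
By the Cauchy--Schwarz inequality and the binomial theorem, for every $t>0$ and all complex $x,y$,
\begin{align}
|G(x,y)|^2&\le\|G\|^2\sum_{e:\langle\omega,e\rangle\ge\nu}\prod_m\binom r{e_m}|\xi_m|^{2e_m}|\eta_m|^{2(r-e_m)}\notag\\
&\le\|G\|^2e^{-t\nu}\prod_m\big(e^{t\omega_m}|\xi_m|^2+|\eta_m|^2\big)^r.\label{eq:CS}
\end{align}

We now choose where to evaluate $G$. Let
\[
W(i):=\prod_m(i_m/r)^{i_m}(1-i_m/r)^{r-i_m},
\]
with $0^0:=1$, and let $j$ maximize $W$ over the support of $b$. The distribution $\mathrm{Bin}(r,i_m/r)$ has mode $i_m$ and takes at most $k$ values. Hence $W(i)\prod_m\binom r{i_m}\ge k^{-D}$, and so
\begin{equation}\label{eq:norm}
\|G\|^2\le k^{2D}W(j).
\end{equation}
Since $\log W$ is strictly convex on $[0,r]^D$, the point $j$ is a vertex of the convex hull of the support. The vectors $v$ for which $j$ is the unique minimizer of $\langle v,\cdot\rangle$ on the support thus form a nonempty open cone. Choose an integer vector $v$ in this cone with no zero coordinate. Let $\zeta$ be uniform on the unit circle, and set
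\[
x_m:=\sqrt{j_m/r}\;\zeta^{v_m},\qquad y_m:=\sqrt{1-j_m/r}.
\]
Then $\zeta^{-\langle v,j\rangle}G(x,y)$ is a polynomial in $\zeta$ with constant term $\pm\sqrt{W(j)}$. Jensen's formula gives $\E\log|G(x,y)|^2\ge\log W(j)$. Also, $\E|\xi_m|^2=\E|\eta_m|^2=1/2$, because $v_m\ne0$.

Take logarithms and expectations in~\eqref{eq:CS}. By~\eqref{eq:norm} and the concavity of the logarithm,
\[
t\nu\le2D\log k+r\sum_m\log\frac{e^{t\omega_m}+1}2\le2D\log k+r\sum_m\Big(\frac{t\omega_m}2+\frac{t^2\omega_m^2}8\Big).
\]
Dividing by $t$ and minimizing over $t>0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
The upper bound follows from Lemmas~\ref{lem:smallk} and~\ref{lem:largek} with all weights equal to~$1$. For the lower bound, consider the Vandermonde determinant of $1,z_1,\ldots,z_{k-1}$:
\[
\prod_{m=1}^{k-1}(z_m-1)\prod_{1\le m<m'\le k-1}(z_{m'}-z_m)=\sum_\tau\operatorname{sgn}(\tau)\prod_{m=1}^{k-1}z_m^{\tau(m)},
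\]
where $\tau$ ranges over the permutations of $[k]$. The values $\tau(1),\ldots,\tau(k-1)$ determine $\tau$, so the monomials on the right are distinct and the polynomial lies in $\cL_{k,k-1}$. Its order is $\binom k2=\frac k2(k-1)$.
\end{proof}

\subsection{Constructing labelings that are hard to distinguish}

Fix $F=\sum_ib_iz^i\in\cL_{k,D}$, and consider the tree of depth $h+D$, where $h\ge1$. Condition its subtrace to be nontrivial, and let $\sigma$ be the unlabeled ordered tree formed by levels $0,\ldots,D$ of the subtrace. For a node $u$ on level $D$ of $\sigma$, let $I_u\in[k]^D$ be its original address, with digits indexed by the levels $m=1,\ldots,D$.

The law of the set of retained nodes is invariant under automorphisms of the rooted tree. Therefore, given $\sigma$, all order-preserving embeddings of $\sigma$ are equally likely. In other words, the children of each node of $\sigma$ occupy a uniformly random subset of $[k]$ of the appropriate size, independently over nodes. Suppose that the ancestor of $u$ on level $m$ has $e_m^-$ left siblings and $e_m^+$ right siblings in $\sigma$. Then, given $\sigma$, the digits of $I_u$ are independent, and
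\begin{equation}\label{eq:posterior}
\p(I_u=i\mid\sigma)=\prod_{m=1}^D\frac{\binom{i_m}{e_m^-}\binom{k-1-i_m}{e_m^+}}{\binom k{e_m^-+e_m^++1}}.
\end{equation}
We define
\[
\beta_u:=\E[b_{I_u}\mid\sigma],\qquad\Gamma_h(F):=\E\sum_u\beta_u^2.
\]

\begin{lemma}\label{lem:Gamma}
We have $\Gamma_h(F)\le k^D2^{kD}s_h^{\ord F}$.
\end{lemma}

\begin{proof}
The right side of~\eqref{eq:posterior} is a polynomial in $i$ of total degree $\sum_m(e_m^-+e_m^+)$. By~\eqref{eq:moments}, $\beta_u=0$ unless this sum is at least $\ord F$. Given that a particular node on level $D$ is retained, (R) says that the $(k-1)D$ siblings of its ancestors are retained independently, each with probability at most $s_h$. The probability that at least $\ord F$ of them are retained is at most $2^{kD}s_h^{\ord F}$. Now sum over the $k^D$ nodes on level $D$, and use $|\beta_u|\le1$.
\end{proof}

The next lemma shows that $\Gamma_h(F)$ controls all tests, linear or not. For a labeling $X$, let $P_X$ be the law of its subtrace conditioned to be nontrivial.

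\begin{lemma}\label{lem:amplify}
Let $X_+$ and $X_-$ be distinct labelings of depth $h$, and put $\delta:=\Delta(P_{X_+},P_{X_-})$. There are distinct labelings $Y,Y'$ of depth $h+D$ such that
\[
\Delta(P_Y,P_{Y'})\le2^{k+1}\Gamma_h(F)\,\delta+K\delta^2,
\]
where $K>0$ depends only on $k$ and $D$.
\end{lemma}

\begin{proof}
Define two sign patterns on $[k]^D$ by
\[
(x_i,y_i):=\begin{cases}(b_i,-b_i),&b_i\ne0,\\ \big((-1)^{|i|},(-1)^{|i|}\big),&b_i=0.\end{cases}
\]
Thus $x-y=2b$. Both $Y$ and $Y'$ have label $0$ on levels $1,\ldots,D$. Below node $i$ on level $D$, the labeling $Y$ has a copy of $X_{x_i}$, and $Y'$ has a copy of $X_{y_i}$. They are distinct because $b\ne0$.

Write $P_{X_\pm}=(1\pm g)R$, where $R:=(P_{X_+}+P_{X_-})/2$. Then $|g|\le1$, $\E_Rg=0$, and $\E_Rg^2=\epsilon$, where $\epsilon:=\delta/2\le1$. The law of $\sigma$ does not depend on the labels, so we may bound $\Delta$ for each fixed $\sigma$ and then average.

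Let $O_u$ be the part of the subtrace below $u$. Given $\sigma$ and the addresses $I_u$, the $O_u$ are independent. Under $Y$, the law of $O_u$ is $(1+x_{I_u}g)R$. Put $g_u:=g(O_u)$. Given $\sigma$ alone, the densities of $(O_u)_u$ under $Y$ and $Y'$, with respect to the product of copies of $R$, are therefore
\[
f:=\E_I\prod_u(1+x_{I_u}g_u),\qquad f':=\E_I\prod_u(1+y_{I_u}g_u),
\]
where $\E_I$ averages over the addresses given $\sigma$. We must bound $\E_R[(f-f')^2/(f+f')]$. Under this expectation the $g_u$ are independent, and there are at most $L:=k^D$ of them.

Suppose that $\sigma$ determines $I_u$ and that $b_{I_u}=0$. Then $f$ and $f'$ have the common factor $1+x_{I_u}g_u$, which is nonnegative, has mean $1$, and integrates out. We discard all such $u$, noting that they have $\beta_u=0$. If no $u$ remains, the conditional distance is zero.

\emph{The denominator.} We claim that $\mu_u:=\E_I[x_{I_u}+y_{I_u}]/2$ satisfies $|\mu_u|\le1-2^{-k}$ for every remaining $u$. If $\sigma$ determines $I_u$, then $b_{I_u}\ne0$ and $\mu_u=0$. Otherwise, by~\eqref{eq:posterior}, some digit of $I_u$ takes two consecutive values with probability at least $2^{-k}$ each. The digits are independent, so $|I_u|$ has each parity with probability at least $2^{-k}$. Since $(x_i+y_i)/2\in\{0,(-1)^{|i|}\}$, the claim follows.

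Let $\mathcal G$ be the event that $|g_u|>1/(2L)$ for at most one $u$. On $\mathcal G$, choose $u$ with $|g_u|$ largest. For any addresses, the product of the other factors in $f$ or $f'$ is at least $(1-1/(2L))^L\ge1/2$. Hence
\[
f+f'\ge1+\mu_ug_u\ge2^{-k}\qquad\text{on }\mathcal G.
\]

\emph{The numerator.} The products $\prod_{u\in U}g_u$ are orthogonal and have second moments $\epsilon^{|U|}$. Thus
\[
\E_R(f-f')^2=\sum_{U\ne\emptyset}\epsilon^{|U|}\Big(\E_I\Big[\prod_{u\in U}x_{I_u}-\prod_{u\in U}y_{I_u}\Big]\Big)^2\le4\epsilon\sum_u\beta_u^2+2^{L+2}\epsilon^2.
\]

Finally, Chebyshev's inequality and independence show that $\mathcal G$ fails with probability at most $L^2(4L^2\epsilon)^2$, and we always have $(f-f')^2/(f+f')\le f+f'\le2^{L+1}$. Altogether,
\[
\E_R\frac{(f-f')^2}{f+f'}\le2^{k+2}\epsilon\sum_u\beta_u^2+\big(2^{k+L+2}+2^{L+5}L^6\big)\epsilon^2.
\]
Averaging over $\sigma$ completes the proof.
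\end{proof}

When the construction is iterated, the quadratic term eventually becomes negligible.

\begin{lemma}\label{lem:iterate}
Let $(\theta_h)_{h\ge0}$ be positive numbers such that, for all large $h$,
\[
\theta_h\ge2^{k+1}\Gamma_h(F),\qquad2\theta_h^2\le\theta_{h+D},\qquad\theta_h\ge e^{-O(h)}.
\]
Then there is $c>0$ such that $\Tp\ge c\prod_{j=1}^{\lfloor d/D\rfloor}(2\theta_{d-jD})^{-1}$ for all large $d$.
\end{lemma}

\begin{proof}
Consider two labelings of depth $h$ that differ at a single leaf. Under the same deletions, their subtraces differ only if that leaf is retained. Given that the subtrace is nontrivial, this has probability $p^{h+1}/s_h\le(1+q)^{-h}$, by Lemma~\ref{lem:survival}. So this pair has $\delta\le2(1+q)^{-h}$.

Fix a residue class modulo $D$. Start from such a pair at a depth $h_0$ in this class, so large that the hypotheses hold for $h\ge h_0$ and the distance $\delta_0$ satisfies $2K\delta_0<1$. Lemma~\ref{lem:amplify} gives pairs at the depths $h_j:=h_0+jD$ whose distances satisfy
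\[
\delta_{j+1}\le(\theta_{h_j}+K\delta_j)\delta_j.
\]
If $K\delta_j>\theta_{h_j}$ for every $j$, then $2K\delta_{j+1}\le(2K\delta_j)^2$. Then $\delta_j$ decays doubly exponentially, which contradicts $K\delta_j>\theta_{h_j}\ge e^{-O(j)}$. Hence $K\delta_j\le\theta_{h_j}$ for some $j$. For this $j$,
\[
\delta_{j+1}\le2\theta_{h_j}\delta_j\qquad\text{and}\qquad K\delta_{j+1}\le2\theta_{h_j}^2\le\theta_{h_{j+1}},
\]
so the same inequalities hold at every later step. Removing the conditioning on a nontrivial subtrace multiplies $\Delta$ by $s_d/p\le1$. The claim now follows from~\eqref{eq:lecam}, with $c$ absorbing the finitely many initial factors in each of the $D$ residue classes.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We start with the upper bounds, using Lemma~\ref{lem:upper} and its weights $\omega_h=\log(1/s_h)$. These weights are nondecreasing, so $M_d\le\alpha_kd\,\omega_{d-1}$. If $q<q_c$, then $p>1/k$ and $\omega_{d-1}\le\log\frac1{q_c-q}+O_k(1)$, which gives the upper bound in (a). If $q=q_c$, then $\omega_{d-1}\sim\log d$, which gives the upper bound in (b).

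If $q>q_c$, then $\omega_h\sim\lambda h$, so
\[
\sum_{h<d}\omega_h\sim\frac{\lambda d^2}2,\qquad\Big(d\sum_{h<d}\omega_h^2\Big)^{1/2}\sim\frac2{\sqrt3}\cdot\frac{\lambda d^2}2.
\]
Lemma~\ref{lem:smallk} for $k\le3$ and Lemma~\ref{lem:largek} for $k\ge4$ give $M_d\le(k/2+\varepsilon_k+o(1))\lambda d^2/2$. This is the upper bound in (c).

For the lower bounds, fix $F\in\cL_{k,D}$ with $\nu:=\ord F\ge1$. Put $A:=2^{k+1}k^D2^{kD}$ and $\theta_h:=As_h^\nu$. The first hypothesis of Lemma~\ref{lem:iterate} holds by Lemma~\ref{lem:Gamma}, and the third holds because $s_h\ge p^{h+1}$. Since $s_{h+D}\ge p^Ds_h$, the second holds as soon as $2As_h^\nu\le p^{D\nu}$. If $q\ge q_c$, this is true for large $h$, because $s_h\to0$. If $q<q_c$, it is true for large $h$ provided that $q$ is close enough to $q_c$ in terms of $k$ and $F$, because $p>1/k$ and $s_\infty\to0$ as $q\uparrow q_c$.

Monotonicity of the weights gives $D\sum_{j=1}^{\lfloor d/D\rfloor}\omega_{d-jD}\ge\Sigma_{d-D}$. Lemma~\ref{lem:iterate} therefore yields
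\[
\log T\ge\log\Tp\ge\frac\nu D\,\Sigma_{d-D}-\frac{\log(2A)}D\,d-O(1),
\]
where $A$ does not depend on $q$. Now apply~\eqref{eq:Sigma}. In (b) and (c), let $d\to\infty$. In (a), let $d\to\infty$ and then $q\uparrow q_c$. This proves each lower bound with $\nu/D$ in place of $\alpha_k$. Taking the supremum over $F$ completes the proof.
\end{proof}

\section{Reconstructing binary trees}\label{sec:binary}

In this section $k=2$, and we prove Theorem~\ref{thm:binary}. The recursion is $s_{h+1}=ps_h(2-s_h)$, so $s_\infty=\max\{0,2-1/p\}$. For $q<1/2$, the two numbers in the definition of $\gamma$ are
\[
\frac{p(1+s_\infty)}2=1-\frac32q\qquad\text{and}\qquad2ps_\infty=2-4q.
\]

\subsection{Proving the lower bounds}

First, label each leaf by the parity of its digit sum, and label all other nodes $0$. Compare this Thue--Morse labeling with the one in which all leaf labels are flipped. Let $e_h$ be the distance $H^2$ between their subtrace laws at depth $h$, so that $e_1=2p^2=2ps_0$.

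At depth $h+1$, the two labelings differ by exchanging the two subtrees of the root. If at most one child of the root is alive, the conditional laws agree. Both children are alive with probability $s_h^2$, and then the conditional distance is at most $2(p/s_h)e_h$, by subadditivity. Hence $e_{h+1}\le2ps_he_h$, and $e_d\le1/\Pi_d$. By~\eqref{eq:lecam}, $\Tp\ge\Pi_d/9$ for every $q$. For $q<1/2$, this bound is $(2-4q)^{-d+o(d)}$.

Next, let $q<1/2$, and let $F$ be the constant polynomial $1\in\cL_{2,D}$. We have $\Gamma_h(F)=\E\sum_u\beta_ub_{I_u}$, and only the node with address $(0,\ldots,0)$ contributes to this sum. When that node is retained, \eqref{eq:posterior} shows that its value $\beta_u$ is a product with one factor $1/2$ for each ancestor that has no retained sibling. By (R),
\[
\Gamma_h(F)=\frac{p^Ds_h}{s_{h+D}}\prod_{j=h}^{h+D-1}\frac{1+s_j}2\longrightarrow\Big(1-\frac32q\Big)^D\qquad\text{as }h\to\infty.
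\]
For large $D$, Lemma~\ref{lem:iterate} thus applies with the constant sequence $\theta_h=9(1-\frac32q)^D\le1/2$. It gives
\[
\liminf_{d\to\infty}\frac1d\log\Tp\ge-\log\Big(1-\frac32q\Big)-\frac{\log18}D.
\]
Letting $D\to\infty$ completes the lower bounds in Theorem~\ref{thm:binary}.

\subsection{Distinguishing two labelings}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:binary}(a)]
In this proof we let the root carry a label and be subject to deletion. The observation is $\emptyset$ if the root is not alive, and otherwise it is the subtrace together with the root's label. An ordinary subtrace can be put in this form by labeling its root $0$ and replacing it by $\emptyset$ if it is trivial or if an independent event of probability $q$ occurs.

Put $\gamma_h:=p\min\{2s_h,(1+s_h)/2\}\le1$, and define the nondecreasing sequences
\[
m_0:=1,\quad m_{h+1}:=\frac{2m_h}{1+s_h},\qquad V_0:=\frac1{s_\infty},\quad V_{h+1}:=\frac{V_h+m_h^2/s_\infty}{\gamma_h}.
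\]
We claim that for any distinct labelings $X,X'$ of depth $h$ there is a statistic $S$ with $S(\emptyset)=0$ and
\[
\E_XS-\E_{X'}S=1,\qquad|\E_YS|\le m_h,\qquad\E_YS^2\le V_h\quad\text{for every labeling }Y.
\]
If the root labels differ, take $S$ to be $\pm1/s_h$ times the observed root label. This covers $h=0$.

Now consider depth $h+1$, with equal root labels. Write $Y_0,Y_1$ for the left and right subtrees of a labeling $Y$. Whenever $X_j\ne X_j'$, let $S_j$ be the statistic given by induction for this pair. Abbreviate $s=s_h$.

Suppose that both pairs of subtrees differ. If the observed root has two children, with subtrees $O_0,O_1$, put $S:=(S_0(O_0)+S_1(O_1))/(2ps)$. Otherwise put $S:=0$. Since $S_j(\emptyset)=0$,
\[
\E_YS=\frac{\E_{Y_0}S_0+\E_{Y_1}S_1}2,\qquad\E_YS^2\le\frac{p(2sV_h+2m_h^2)}{(2ps)^2}\le V_{h+1}.
\]

Suppose instead that only one pair differs, say the left one. If the observed root has two children, put $S:=2S_0(O_0)/(p(1+s))$. If it has one child, with subtree $O$, put $S:=S_0(O)/(p(1+s))$. Then
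\[
\E_YS=\E_{Y_0}S_0+\frac{1-s}{1+s}\,\E_{Y_1}S_0,\qquad\E_YS^2\le\frac{(4s+2(1-s))V_h}{p(1+s)^2}=\frac{2V_h}{p(1+s)}\le V_{h+1}.
\]
In both cases the conditions on the means follow, using $X_1=X_1'$ in the second. This proves the claim.

For $p\in[1/2,1]$ we have $1+s_\infty=3-1/p\ge2p$. Therefore
\[
\lim_{h\to\infty}\frac{m_{h+1}^2}{m_h^2}=\frac4{(1+s_\infty)^2}\le\frac2{p(1+s_\infty)}\le\frac1\gamma.
\]
Since also $\gamma_h\to\gamma$, the recursion gives $V_d\le\gamma^{-d+o(d)}$. By Chebyshev's inequality, the average of $S$ over $\lceil12V_d\rceil$ samples distinguishes $X$ from $X'$.
\end{proof}

\subsection{Recovering all labels}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:binary}(b)]
Since $q>7/16$, we have $s_h\le2/9$ for all but finitely many $h$. Constants $C$ below depend only on $q$ and absorb these finitely many exceptions.

Fix a level $\ell$, put $h_0:=d-\ell$, and index digits by the heights in $J:=\{h_0,\ldots,d-1\}$. The labels $X_i$ on this level are determined by their Walsh coefficients
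\[
\widehat X(A):=\sum_i(-1)^{\sum_{h\in A}i_h}X_i,\qquad A\subseteq J.
\]
The sum $\sum_{B\subseteq A}\widehat X(B)=\sum_iX_i\prod_{h\in A}(1+(-1)^{i_h})$ is divisible by $2^{|A|}$. By induction on $|A|$, it therefore suffices to estimate each $\widehat X(A)$ with error less than $2^{|A|-1}$.

Fix $A$. Call a node on level $\ell$ \emph{visible} if it is retained and, for every $h\in A$, its ancestor of height $h$ has a retained sibling. The digits $i_h$ with $h\in A$ of a visible node can be read from the subtrace. By (R), each node is visible with probability $\pi:=p^{\ell-1}s_{h_0}\prod_{h\in A}s_h$. Let $S$ be the sum defining $\widehat X(A)$, restricted to visible nodes, and let $N$ be the number of visible nodes. Then $\E S=\pi\widehat X(A)$ and $|S|\le N$.

Condition on a given node being visible, and let $v_j$ be the sibling of its ancestor of height $j\in J$. The conditioning affects the subtree of $v_j$ at most by requiring $v_j$ to be alive. The expected number of visible nodes in this subtree is thus at most
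\[
\frac{(2p)^{j-h_0}s_{h_0}}{s_j}\prod_{h\in A,\,h<j}s_h=\prod_{h=h_0}^{j-1}\kappa_h\prod_{h\in A,\,h<j}s_h\le C\prod_{h\in J\setminus A}\kappa_h,
\qquad\kappa_h:=\frac{2ps_h}{s_{h+1}}=\frac2{2-s_h}.
\]
Here we used $\kappa_h\ge1$, and $\kappa_hs_h\le1/4$ when $s_h\le2/9$. Adding the node itself and summing over $j$ gives $\E N^2\le Cd\,2^\ell\pi\prod_{h\in J\setminus A}\kappa_h$. Hence
\[
\frac{\Var(S/\pi)}{4^{|A|}}\le Cd\,\frac p{s_{h_0}}\prod_{h\in A}\frac1{2ps_h}\prod_{h\in J\setminus A}\frac{2\kappa_h}p.
\]
When $s_h\le2/9$, we have $2\kappa_h/p\le1/(2ps_h)$. Also, $p/s_{h_0}\le p^{-h_0}\le C\Pi_{h_0}$. So the right side is at most $Cd\,\Pi_d$.

An average of $O(d\,\Pi_d)$ samples of $S/\pi$ therefore has the required accuracy with probability at least $3/4$. The median of $O(d)$ independent averages fails with probability at most $1/(3n^2)$. A union bound over the $n$ pairs $(\ell,A)$ gives $T\le Cd^2\Pi_d$.

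Finally, at $q=1/2$ we have $2p=1$ and $s_h\sim2/h$, so $\Pi_d=d!\,2^{-d+o(d)}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that polynomially many subtraces reconstruct a complete $k$-ary tree exactly when $q<1-1/k$. Near and at this threshold, the sample complexity is governed by the largest order of vanishing per variable of a polynomial with coefficients in $\{-1,0,1\}$.

The transition is a worst-case phenomenon. Suppose that the labels are uniformly random, and let $h$ be the least integer with $k^h\ge3\log_2n$. With probability at least $1-1/n$, the subtrees of height $h$ have pairwise distinct leaf labels. Any two of them, together with their ancestors, contain $O(\log n)$ nodes, and so appear intact with probability $n^{-O(1)}$. Polynomially many subtraces thus display every such pair, at any fixed $q$. This reveals the subtrees, their order, and the labels above them.

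Two questions remain open. First, does Lemma~\ref{lem:smallk} hold for every $k$? A positive answer would give $\alpha_k=k/2$ and close the gap in Theorem~\ref{thm:main}(c) for $k\ge4$. Second, what is the exact degree of the polynomial $T$ at a fixed $q<q_c$? We have found it for binary trees with $q>7/16$. For smaller $q$, Theorem~\ref{thm:binary}(a) determines it only up to an additive $1$.

\begin{thebibliography}{99}

\bibitem{BKKM}
T.~Batu, S.~Kannan, S.~Khanna, and A.~McGregor.
\newblock Reconstructing strings from random traces.
\newblock In {\em Proceedings of SODA}, pages 910--918, 2004.

\bibitem{BCSS}
L.~Blum, F.~Cucker, M.~Shub, and S.~Smale.
\newblock {\em Complexity and Real Computation}.
\newblock Springer, 1998.

\bibitem{BEK}
P.~Borwein, T.~Erd\'elyi, and G.~K\'os.
\newblock Littlewood-type problems on $[0,1]$.
\newblock {\em Proceedings of the London Mathematical Society}, 79:22--46, 1999.

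\bibitem{BR}
T.~Brailovskaya and M.~Z. R\'acz.
\newblock Tree trace reconstruction using subtraces.
\newblock arXiv:2102.01541, 2021.

\bibitem{BVW}
A.~Burudgunte, P.~Valiant, and H.~Wang.
\newblock Quasipolynomial trace reconstruction.
\newblock arXiv:2607.04073, 2026.

\bibitem{DRR}
S.~Davies, M.~Z. R\'acz, and C.~Rashtchian.
\newblock Reconstructing trees from traces.
\newblock {\em The Annals of Applied Probability}, 31, 2021. arXiv:1902.05101.

\bibitem{DOS}
A.~De, R.~O'Donnell, and R.~A. Servedio.
\newblock Optimal mean-based algorithms for trace reconstruction.
\newblock {\em The Annals of Applied Probability}, 29(2):851--874, 2019.

\bibitem{GSZ}
E.~Grigorescu, M.~Sudan, and M.~Zhu.
\newblock Limitations of mean-based algorithms for trace reconstruction at small distance.
\newblock arXiv:2011.13737, 2020.

\bibitem{HMPW}
T.~Holenstein, M.~Mitzenmacher, R.~Panigrahy, and U.~Wieder.
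\newblock Trace reconstruction with constant deletion probability and related results.
\newblock In {\em Proceedings of SODA}, pages 389--398, 2008.

\bibitem{JM}
S.~Janson and E.~Mossel.
\newblock Robust reconstruction on trees is determined by the second eigenvalue.
\newblock {\em The Annals of Probability}, 32:2630--2649, 2004.

\bibitem{KLS}
G.~K\'os, P.~Ligeti, and P.~Sziklai.
\newblock Reconstruction of matrices from submatrices.
\newblock {\em Mathematics of Computation}, 78:1733--1747, 2009.

\bibitem{KR}
I.~Krasikov and Y.~Roditty.
\newblock On a reconstruction problem for sequences.
\newblock {\em Journal of Combinatorial Theory, Series A}, 77:344--348, 1997.

\bibitem{NP}
F.~Nazarov and Y.~Peres.
\newblock Trace reconstruction with $\exp(O(n^{1/3}))$ samples.
\newblock In {\em Proceedings of STOC}, pages 1042--1046, 2017.

\bibitem{OAI}
OpenAI.
\newblock Quantitative lower bounds for trace reconstruction.
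\newblock Preprint available at \url{https://github.com/openai/math}, September 2026.

\bibitem{Roth}
K.~F. Roth.
\newblock Rational approximations to algebraic numbers.
\newblock {\em Mathematika}, 2:1--20, 1955.

\bibitem{ZZ}
W.~Zhong and X.~Zhang.
\newblock Reconstruction of hypermatrices from subhypermatrices.
\newblock arXiv:2401.03906, 2024.

\end{thebibliography}

\end{document}
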